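# Convexity of Pareto Fronts for Non-separable Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking by Pareto depth has its main advantage over linear scalarization when the Pareto fronts are non-convex. Hsiao, Calder and Hero proved that the fronts of an i.i.d. sample are asymptotically convex for positive, continuous, log-concave and separable densities on $[0,1]^d$, and left the non-separable case open. We prove convexity for every log-concave density on $\mathbb R^d$, and for every $p$-concave density on the cube with $p\ge -1/d$. This exponent is optimal. Both results follow from an exact formula: the largest asymptotic ratio of scalarization depth to Pareto depth, over all convex restrictions of a density $f$, equals the convexity defect of $f^{-1/d}$ on hyperplanes with positive normal. We also show that convex limiting fronts are continuously differentiable.

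## I. Introduction

Many retrieval systems score each item in a database by $d$ criteria, such as its dissimilarities to $d$ queries. The items can then be ranked by a weighted sum of the scores, which is called *linear scalarization*. They can also be sorted into *Pareto fronts* by repeatedly removing the non-dominated items. A weighted sum detects only the convex hull of a front [2], so the shape of the fronts determines how much the two methods differ.

Hsiao, Calder and Hero [1] studied this question for $n$ i.i.d. score vectors with density $f$. After division by $n^{1/d}$, the Pareto depth converges to a function $U$, and the fronts are called macroscopically convex if $U$ is quasiconcave. Their main result [1, Theorem 1] establishes this property when $f:[0,1]^d\to(0,\infty)$ is continuous, log-concave and of the form $f_1(x_1)\cdots f_d(x_d)$. The last assumption says that the criteria are independent, which cannot be expected of the dissimilarities between one image and several queries. Their proof needs it in order to express $U$ through the distribution function, and they ask whether it can be removed.

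In this paper we remove it and identify the property of $f$ that produces convex fronts:

> $f^{-1/d}$ is convex on every line segment with incomparable endpoints.

Under mild regularity assumptions, this condition is necessary and sufficient for $f$ and all of its restrictions to convex sets to yield macroscopically convex fronts. It is much weaker than log-concavity, and it even holds for some densities that are not quasiconcave.

Our main result (Theorem 1) also covers densities that violate the condition. We measure the violation by a number $\kappa(f)\ge1$. Asymptotically, a suitable weighted sum retrieves any given item without going deeper than $\kappa(f)$ times the depth of that item. The supremum of this ratio over convex restrictions of $f$ is exactly $\kappa(f)$.

Three further results describe the convex case. Theorem 2 treats all log-concave densities on $\mathbb R^d$, including correlated Gaussians, and gives the optimal concavity exponent of $U$ for $p$-concave densities. Theorem 3 shows that a quasiconcave limit is $C^1$ wherever $f>0$. Theorem 4 parametrizes all positive continuous densities on the cube with convex fronts, and shows that the fronts are strictly convex under the condition above.

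Section II reviews earlier work. Section III defines the two notions of depth and extends the continuum limit to the densities we need. Section IV contains the theorems, and Section V gives examples showing that they are sharp.

## II. Related work

### A. Asymptotics of Pareto fronts

Pareto depth is the length of a longest chain [1, Proposition 1]. Its growth rate for uniform samples was found by Hammersley [3] for $d=2$ and by Bollobás and Winkler [4] for all $d$. Deuschel and Zeitouni [5] obtained a variational formula for non-uniform planar densities. Calder, Esedoḡlu and Hero [6] extended it to all dimensions and identified the limit as the viscosity solution of a Hamilton–Jacobi equation. Their theorem is our starting point.

Calder [7] gave a second proof, which yields locally uniform convergence on the positive orthant. Cook and Calder [8] proved convergence rates and semiconvexity estimates. Semiconvexity bounds the second derivatives of $U$ from below, whereas convexity of the fronts requires an upper bound in tangential directions. We know of no previous extension of [1, Theorem 1] to non-separable log-concave densities.

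Randomness also creates small non-convexities in the fronts [9]. These disappear on the scale $n^{1/d}$ and are not studied here.

### B. Convexity methods

The proof in [1] rests on Prékopa's theorem [10]. The exponents $-1/d$ and $p/(1+dp)$ come from its extension by Borell [11] and by Brascamp and Lieb [12]; see the survey [13]. Those results concern integrals of $f$ over sets. For non-separable $f$ the limit $U$ is instead a supremum over paths, and our theorems are analogues of Borell's theorem and its converse for this supremum.

Several of our techniques have counterparts elsewhere. Martio and Väisälä [14] and Rasila and Talponen [15] proved that quasihyperbolic balls in convex domains are convex, and the smoothness of such balls is studied in [16]. In Theorems 2 and 4 we average paths parametrized by weighted length, as is done in [15]. The proof of Theorem 1 follows the convex hulls of the level sets, in the spirit of the envelope methods of [17], [18]. Theorem 3 reflects the known principle that solutions of Hamilton–Jacobi equations with strictly convex Hamiltonians have corners of only one sign [19]. Our Hamiltonian is not coercive and $f$ is only continuous, so we argue directly.

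## III. Pareto depth and scalarization

Fix $d\ge2$. We write $x\leqq y$ if $x_i\le y_i$ for all $i$, and $x<y$ if all these inequalities are strict. Two points are *incomparable* if neither is $\leqq$ the other. We put $\mathbf 1=(1,\dots,1)$.

Let $X_1,X_2,\dots$ be i.i.d. with density $f$. The front $\mathcal F_k$ consists of the minimal elements of $\{X_1,\dots,X_n\}\setminus\bigcup_{j<k}\mathcal F_j$. The *Pareto depth* $h_n(x)$ is the largest $k$ such that some point of $\mathcal F_k$ is $\leqq x$, and is zero if there is no such $k$. Almost surely, it equals the length of a longest chain among the samples that are $\leqq x$.

For a bounded nondecreasing function $u:\mathbb R^d\to[0,\infty)$, define
$$
u^\#(x)=\inf_{w\geqq0,\ w\ne0}\ \sup\{u(y):w\cdot y\le w\cdot x\}.
$$
For $u=h_n$, the supremum is the index of the deepest front that the ranking with weights $w$ has entered by the time it reaches $x$. The infimum selects the best weights for $x$. We call $h_n^\#$ the *scalarization depth*.

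Clearly $u\le u^\#$, and the map $u\mapsto u^\#$ is 1-Lipschitz in the supremum norm. The function $u^\#$ is quasiconcave, since it is an infimum of nondecreasing functions of linear forms. Moreover,
$$
u^\#(x)>t\quad\Longrightarrow\quad x\in\overline{\operatorname{conv}}\,\{u>t\}. \tag{1}
$$
Otherwise some $w\neq0$ would satisfy $w\cdot y>w\cdot x$ on the nonempty set $\{u>t\}$. Monotonicity of $u$ would force $w\geqq0$, and then $u^\#(x)\le t$. In particular, a continuous $u$ is quasiconcave if and only if $u^\#=u$.

**Definition 1.** A density $f$ is *admissible* if the following hold.

- **(A1)** The set $\Omega=\{f>0\}$ is open and convex, and $f$ is continuous on $\Omega$.
- **(A2)** $f(x)\le\psi(x_1)\cdots\psi(x_d)$ for some bounded integrable Borel function $\psi\ge0$.
- **(A3)** For every $z\in\Omega$, bounded $B\subset\Omega$ and $\delta>0$, we have $f(x)\le f((1-\varepsilon)x+\varepsilon z)+\delta$ on $B$ for all sufficiently small $\varepsilon>0$.

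Condition (A3) holds whenever $f|_\Omega$ extends continuously to $\overline\Omega$. Thus every positive continuous density on $[0,1]^d$ is admissible once it is set to zero on the boundary.

If $K$ is an open convex set meeting $\Omega$, the conditional density $f_K=f1_K/\int_Kf$ is admissible whenever $f$ is. Throughout the paper we write
$$
g=f^{-1/d}\quad\text{on }\Omega.
$$

### A. The variational problem

For $u\geqq0$ let $G(u)=(u_1\cdots u_d)^{1/d}$. This function is nondecreasing, concave and homogeneous of degree one. For $u,u'>0$, the equality $G(u+u')=G(u)+G(u')$ holds only if $u$ and $u'$ are proportional. By the arithmetic–geometric mean inequality,
$$
w\cdot u\ge d\,G(w)G(u)\qquad(w>0,\ u\geqq0), \tag{2}
$$
with equality exactly when all the products $w_iu_i$ are equal.

A *path* is a Lipschitz map $\gamma$ from a compact interval to $\mathbb R^d$ with nondecreasing coordinates. It is *regular* if it is $C^1$, lies in $\Omega$ and satisfies $\gamma'>0$. Define
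$$
J(\gamma)=\int f(\gamma)^{1/d}G(\gamma'),\qquad
V(x)=\sup\{J(\gamma):\gamma\text{ ends at a point}\leqq x\},
$$
with $\sup\emptyset=0$. We write $V_\phi$ when $f$ is replaced by another function $\phi$, which need not have integral one. By Jensen's inequality, a path with values in the box $\{y:a\leqq y\leqq b\}$ satisfies
$$
J(\gamma)\le G(b-a)\sup_{a\leqq y\leqq b}f(y)^{1/d}. \tag{3}
$$
Appending straight segments to a path gives, for $a\leqq b$,
$$
V(b)\ge V(a)+G(b-a)\int_0^1f(a+r(b-a))^{1/d}\,dr. \tag{4}
$$

**Proposition 1.** *Let $f$ satisfy (A1) and (A2), with any total mass.*

*(a) The value $V(x)$ is unchanged if only regular paths are allowed. This requires only (A1).*

*(b) $V$ is nondecreasing and continuous on $[-\infty,\infty]^d$, and vanishes when a coordinate equals $-\infty$.*

*(c) For $t>0$, every point of $E_t=\{x\in\mathbb R^d:V(x)\ge t\}$ lies above a minimal element of $E_t$. If $x$ is minimal, then for small $\tau>0$ there are points $y_\tau\in\Omega\cap E_{t-\tau}$ with $y_\tau\leqq x$, such that $y_\tau\to x$ as $\tau\downarrow0$ and*
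$$
G(x-y_\tau)\sup_{y_\tau\leqq y\leqq x}f(y)^{1/d}\ge\tau-\tau^2. \tag{5}
$$

*Proof.* (a) Let $J(\gamma)>0$. The set $\gamma^{-1}(\Omega)$ is relatively open, so finitely many disjoint compact intervals in it carry all but an arbitrarily small part of $J(\gamma)$. Joining the corresponding arcs by segments gives a path in the convex set $\Omega$. Parametrize it by $r\in[0,1]$, extend it by constants, mollify at scale $\varepsilon$, and subtract $\varepsilon(1-r)\mathbf 1$. For small $\varepsilon$ the result is regular, and its endpoint has not increased. As $\varepsilon\to0$, these paths converge uniformly and their derivatives converge boundedly almost everywhere. Hence their values of $J$ converge.

(b) By (A2) and Hölder's inequality, a path from $a$ to $b$ has $J\le\prod_i(\int_{a_i}^{b_i}\psi)^{1/d}$. Suppose that $x\leqq x'$ differ only in coordinate $i$. Splitting a path where that coordinate passes $x_i$ gives
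$$
0\le V(x')-V(x)\le\Big(\|\psi\|_1^{d-1}\int_{x_i}^{x_i'}\psi\Big)^{1/d}.
$$
This also holds for infinite coordinates, and (b) follows.

(c) By (b), $E_t$ is closed and bounded below. Minimizing the sum of the coordinates over the part of $E_t$ below a given point produces a minimal element.

Let $x$ be minimal and $\tau<\min(1,t)$. Choose a regular path that ends below $x$ and has $J\ge t-\tau^2$. Let $y_\tau$ be the endpoint of its initial arc with $J=t-\tau$. Then $y_\tau\in\Omega\cap E_{t-\tau}$, and (3) applied to the remaining arc gives (5). As $\tau\downarrow0$ the points $y_\tau$ stay bounded. Each limit point belongs to $E_t$ and is $\leqq x$, so it equals $x$. ∎

### B. The continuum limit

We use the following result [6, Theorem 1]. There is a constant $c_d>0$ such that, if a density is uniformly continuous on a bounded open set $D\subset(0,\infty)^d$ with Lipschitz boundary and vanishes outside $D$, then $n^{-1/d}h_n\to c_dV$ uniformly on $\mathbb R^d$ almost surely.

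By translation, this applies to every bounded open convex $D$. The supremum in [6] is over $C^1$ paths with nonzero derivative, which gives the same $V$ in our applications by Proposition 1(a).

**Proposition 2.** *If $f$ is admissible, then almost surely $n^{-1/d}h_n\to U:=c_dV$ and $n^{-1/d}h_n^\#\to U^\#$, uniformly on $\mathbb R^d$.*

*Proof.* Let $D\subset\Omega$ be nonempty, bounded, open and convex. Let $h_n^D$ be the depth computed from those of $X_1,\dots,X_n$ that lie in $D$. Suppose that $\phi\ge f1_D$ is uniformly continuous on $D$ and vanishes elsewhere. We claim that, almost surely,
$$
\limsup_{n\to\infty}n^{-1/d}h_n^D\le c_dV_\phi\quad\text{on }[-\infty,\infty]^d, \tag{6}
$$
with convergence to the right side if $\phi=f1_D$.

Put $\mu=\int_Df$ and $M=\int\phi$. The samples in $D$ form an i.i.d. sequence with density $f1_D/\mu$, and $(\mu+o(1))n$ of them occur by time $n$. Such a sequence can be generated by rejection sampling from i.i.d. proposals with density $\phi/M$. Its first $(\mu+o(1))n$ terms then lie among the first $(M+o(1))n$ proposals, and nothing is rejected if $\phi=f1_D$. Since $V_{\phi/M}=M^{-1/d}V_\phi$, the claim follows from [6, Theorem 1].

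For the lower bound, exhaust $\Omega$ by an increasing sequence of bounded open convex sets $D_k$ with $\overline{D_k}\subset\Omega$. Proposition 1(a) gives
$$
V_{f1_{D_k}}\uparrow V. \tag{7}
$$
Since $h_n\ge h_n^{D_k}$, we obtain $\liminf n^{-1/d}h_n\ge c_dV$. This step uses only (A1).

For the upper bound, fix $z\in\Omega$, $R>|z|$ and $\delta>0$. Let $D=\Omega\cap(-R,R)^d$ and $Ty=(1-\varepsilon)y+\varepsilon z$. The set $T\overline D$ is a compact subset of $\Omega$, so $\phi=(f\circ T+\delta)1_D$ is uniformly continuous on $D$. By (A3), $\phi\ge f1_D$ for small $\varepsilon$. Applying $T$ to paths in $D$ and using $(a+b)^{1/d}\le a^{1/d}+b^{1/d}$, we find
$$
V_\phi(x)\le(1-\varepsilon)^{-1}V(Tx)+2R\delta^{1/d}.
$$

To control the samples outside $D$, set $a_R=R^{-1}+\|\psi\|_1^{d-1}\int_{|r|\ge R}\psi$. By (A2), the expected number of chains of length $k$ in $\{y:|y_i|\ge R\}$ is at most $(na_R)^k/(k!)^d$. For $k=\lceil2e(na_R)^{1/d}\rceil$ this is at most $2^{-dk}$, which is summable in $n$. The Borel–Cantelli lemma and (6) now give
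$$
\limsup_{n\to\infty}n^{-1/d}h_n(x)\le\frac{c_dV(Tx)}{1-\varepsilon}+2c_dR\delta^{1/d}+2ed\,a_R^{1/d}.
$$
Let $\varepsilon\to0$, then $\delta\to0$, and then $R\to\infty$, each along a sequence. This proves that, almost surely, $n^{-1/d}h_n\to U$ at every point of $[-\infty,\infty]^d$.

The functions are monotone and the limit is continuous on this compact space. Comparison on a finite grid therefore makes the convergence uniform. The claim for $h_n^\#$ follows because $u\mapsto u^\#$ is 1-Lipschitz. ∎

## IV. Properties of Pareto fronts

### A. Convexity and the scalarization gap

Following [1], we say that $f$ *yields macroscopically convex Pareto fronts* if the limit $U$ is quasiconcave. For a density on the cube, $E_t=(E_t\cap[0,1]^d)+[0,\infty)^d$. It therefore does not matter whether quasiconcavity is required on the cube or on $\mathbb R^d$.

**Definition 2.** The *convexity defect* of $f$ is
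$$
\kappa(f)=\sup\frac{g\big(\sum_j\lambda_jx^j\big)}{\sum_j\lambda_j\,g(x^j)}\in[1,\infty],
$$
where the supremum is over finite convex combinations of points $x^j\in\Omega$ that lie on a common hyperplane $\{w\cdot x=c\}$ with $w>0$.

The value is unchanged if we allow all nonzero $w\geqq0$. Indeed, we can perturb $w$ to a positive vector, project the points onto the perturbed hyperplane, and use continuity of $g$ on the open set $\Omega$.

Two distinct points lie on a hyperplane with positive normal exactly when they are incomparable. Hence $\kappa(f)=1$ if and only if $g$ is convex on every segment in $\Omega$ with incomparable endpoints.

In the main theorem, $U_K$ denotes the limit associated with $f_K$.

**Theorem 1.** *Let $f$ be admissible.*

*(a) If $\kappa(f)<\infty$, then $U\le U^\#\le\kappa(f)\,U$ on $\mathbb R^d$.*

*(b) With $K$ ranging over the open convex sets that meet $\Omega$,*
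$$
\sup_K\ \sup_{x:\,U_K(x)>0}\frac{U_K^\#(x)}{U_K(x)}=\kappa(f).
$$
*The same holds if $K$ ranges only over the half-spaces $\{w\cdot x>c\}$ with $w>0$ that meet $\Omega$.*

*(c) All the densities $f_K$, including $f$ itself, yield macroscopically convex Pareto fronts if and only if $f^{-1/d}$ is convex on every segment in $\Omega$ with incomparable endpoints.*

*Proof.* (a) Write $\kappa=\kappa(f)$. Fix a nonempty bounded open convex set $D$ with $\overline D\subset\Omega$. Put $\widetilde V=V_{f1_D}$ and $\widetilde E_t=\{\widetilde V\ge t\}$. For those $t>0$ with $\widetilde E_t\ne\emptyset$, define
$$
m(t)=\inf\{\widetilde V(z):z\in\operatorname{conv}\widetilde E_t\}.
$$
This function is nonnegative and nondecreasing. We claim that
$$
\liminf_{\tau\downarrow0}\frac{m(t)-m(t-\tau)}{\tau}\ge\frac1\kappa. \tag{8}
$$

By Proposition 1(c), the minimal elements of $\widetilde E_t$ lie in $\overline D$. Hence $\operatorname{conv}\widetilde E_t=C+[0,\infty)^d$, where $C=\operatorname{conv}(\widetilde E_t\cap\overline D)$ is compact. Among the minimizers of $\widetilde V$ on $C$, choose a point $z$ with the smallest sum of coordinates. Since $\widetilde V$ is monotone, $\widetilde V(z)=m(t)$ and $z$ is a minimal element of $\operatorname{conv}\widetilde E_t$.

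Write $z$ as a convex combination $\sum_j\lambda_jx^j$ with $\lambda_j>0$ and $x^j\in\widetilde E_t\cap\overline D$. Each $x^j$ is minimal in $\widetilde E_t$, since lowering it would lower $z$. The point $z$ lies on the boundary of $\operatorname{conv}\widetilde E_t$, so this set has a supporting hyperplane at $z$. Its inner normal is $\geqq0$, and it contains every $x^j$. Therefore
$$
g(z)\le\kappa\sum_j\lambda_jg(x^j). \tag{9}
$$

Apply Proposition 1(c) to each $x^j$. Since $f$ is continuous at $x^j$, we obtain points $y^j_\tau\in D\cap\widetilde E_{t-\tau}$ with $y_\tau^j\leqq x^j$, $y^j_\tau\to x^j$ and
$$
G(x^j-y_\tau^j)\ge(1-o(1))\,\tau\,g(x^j).
$$
The point $z_\tau=\sum_j\lambda_jy^j_\tau$ lies in $D\cap\operatorname{conv}\widetilde E_{t-\tau}$ and tends to $z$ from below. By concavity of $G$ and (9),
$$
G(z-z_\tau)\ge\sum_j\lambda_jG(x^j-y^j_\tau)\ge(1-o(1))\frac{\tau\,g(z)}{\kappa}.
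$$
The segment from $z_\tau$ to $z$ lies in $D$, except possibly for the point $z$. So (4) gives
$$
m(t)=\widetilde V(z)\ge\widetilde V(z_\tau)+(1-o(1))\frac{G(z-z_\tau)}{g(z)}\ge m(t-\tau)+(1-o(1))\frac\tau\kappa.
$$
This proves (8). A nondecreasing function is differentiable almost everywhere, and its increments are at least the integral of its derivative. Hence $m(t)\ge t/\kappa$.

Now take finitely many points at which $V>t>0$. By (7), they all belong to $\widetilde E_t$ for a sufficiently large $D$. Thus $V\ge\widetilde V\ge t/\kappa$ on their convex hull. By continuity, $V\ge t/\kappa$ on $\overline{\operatorname{conv}}\,\{V>t\}$. Together with (1), this gives $V^\#\le\kappa V$.

(b) Since $\kappa(f_K)\le\kappa(f)$, part (a) shows that the left side is at most $\kappa(f)$.

For the reverse inequality, take a convex combination $z=\sum_j\lambda_jx^j$ of points in $\Omega\cap\{w\cdot x=c\}$, where $w>0$. Scale $w$ and $c$ so that $d\,G(w)=1$, and set $v_i=1/(dw_i)$. Then $w\cdot v=G(v)=1$. Let $H=\{w\cdot x>c\}$ and $\widehat V=V_{f1_H}$. For each $a\in\Omega\cap\partial H$,
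$$
\widehat V(a+sv)=(1+o(1))\frac{s}{g(a)}\qquad(s\downarrow0). \tag{10}
$$
The lower bound is (4). For the upper bound, consider a path in $H$ that starts at $y$ and ends below $a+sv$. The vector $u=a+sv-y$ satisfies $u\geqq0$ and $w\cdot u\le s$. Thus $u=O(s)$, and $G(u)\le s$ by (2). Now (3) gives the upper bound, uniformly over such paths.

Put $b^j=x^j+\varepsilon g(x^j)v$ and $b=\sum_j\lambda_jb^j$. By (10), as $\varepsilon\downarrow0$,
$$
\widehat V(b^j)=(1+o(1))\varepsilon,\qquad
\widehat V(b)=(1+o(1))\,\varepsilon\,\frac{\sum_j\lambda_jg(x^j)}{g(z)}.
$$
Since $\widehat V^\#$ is quasiconcave and at least $\widehat V$, we have $\widehat V^\#(b)\ge(1-o(1))\varepsilon$. The function $U_H$ is a constant multiple of $\widehat V$, so
$$
\liminf_{\varepsilon\downarrow0}\frac{U_H^\#(b)}{U_H(b)}\ge\frac{g(z)}{\sum_j\lambda_jg(x^j)}.
$$
Taking the supremum over convex combinations proves (b).

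(c) By (a) and (b), $U_K^\#=U_K$ for all $K$ if and only if $\kappa(f)=1$. ∎

Theorem 1 bounds what Pareto sorting can gain over the best weighted sum, directly in terms of the density. For example, suppose that an admissible $f$ equals $e^\chi f_0$, where $\kappa(f_0)=1$ and $|\chi|\le\delta$. Then $\kappa(f)\le e^{2\delta/d}$, and almost surely $h_n^\#\le e^{2\delta/d}h_n+o(n^{1/d})$ uniformly.

### B. Log-concave and $p$-concave densities

For $a,b>0$ and $\lambda\in(0,1)$, let $M_p(a,b)=((1-\lambda)a^p+\lambda b^p)^{1/p}$. As usual, $M_0$ is the weighted geometric mean and $M_{-\infty}$ is the minimum. A function $\phi\ge0$ is *$p$-concave* if
$$
\phi((1-\lambda)x+\lambda y)\ge M_p(\phi(x),\phi(y))
$$
for all $\lambda$ whenever $\phi(x)\phi(y)>0$. The condition weakens as $p$ decreases, and $p=0$ is log-concavity. A $p$-concave density has convex support, and we set it to zero on the boundary of the support, which is a null set.

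**Theorem 2.** *Let $f$ be a $p$-concave density on $\mathbb R^d$ with $-1/d\le p<\infty$. If $p=-1/d$, assume that its support is bounded. Then $f$ is admissible, $\kappa(f)=1$, and $f$ yields macroscopically convex Pareto fronts. Moreover, $U$ is $q$-concave with*
$$
q=\frac{dp}{1+dp},
$$
*where $q=-\infty$ if $p=-1/d$. In particular, $U$ is log-concave for every log-concave density.*

*Proof.* The function $g$ is convex on $\Omega$. This gives (A1) and $\kappa(f)=1$.

Choose a closed ball in $\Omega$ with center $z$, and let $g\le L$ on it. For $x\in\Omega$ outside the ball, consider the cone with apex $x$ whose base is the central section of the ball perpendicular to $x-z$. Let $A$ be the $(d-1)$-dimensional volume of this section. Integrating $f$ over the cone and using convexity of $g$ gives
$$
1\ge A\,|x-z|\int_0^1\frac{s^{d-1}\,ds}{(g(x)+sL)^d}.
$$
The integral is a positive decreasing function of $g(x)$, and it diverges as $g(x)\downarrow0$. Hence $\inf_\Omega g>0$, and $g(x)\to\infty$ as $|x|\to\infty$ in $\Omega$.

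Condition (A3) now follows from $g((1-\varepsilon)x+\varepsilon z')\le g(x)+\varepsilon g(z')$, valid for all $x,z'\in\Omega$. If the support is bounded, (A2) holds because $f$ is bounded. Otherwise choose $p'\in(-1/d,0)$ with $p'\le p$. The convex function $f^{p'}$ on $\Omega$ has a positive lower bound and tends to infinity, so it is at least a positive multiple of $1+|x|$. Thus $f(x)\le C\prod_i(1+|x_i|)^{1/(dp')}$. This gives (A2), since $1/(dp')<-1$. So $f$ is admissible, and Theorem 1 applies.

It remains to prove $q$-concavity. Let $\gamma$ and $\eta$ be regular paths ending below $x$ and $y$, respectively. Parametrize them on $[0,1]$ so that
$$
f(\gamma)^{1/d}G(\gamma')\equiv J(\gamma),\qquad f(\eta)^{1/d}G(\eta')\equiv J(\eta).
$$
The path $\zeta=(1-\lambda)\gamma+\lambda\eta$ ends below $(1-\lambda)x+\lambda y$. Hölder's inequality for means [13, Section 10] states that
$$
M_r(a,b)M_1(a',b')\ge M_{r/(1+r)}(aa',bb')\qquad(r\ge-1).
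$$
Since $f^{1/d}$ is $dp$-concave and $G$ is concave,
$$
f(\zeta)^{1/d}G(\zeta')\ge M_{dp}\big(f(\gamma)^{1/d},f(\eta)^{1/d}\big)\,M_1\big(G(\gamma'),G(\eta')\big)\ge M_q\big(J(\gamma),J(\eta)\big).
$$
Integrate over $[0,1]$ and take the supremum over $\gamma$ and $\eta$. ∎

The case $p=0$ is [1, Theorem 1] without the assumptions of separability, positivity, continuity and bounded support. Negative $p$ allows heavy tails. For instance, a multivariate Student density with $\nu>0$ degrees of freedom is $-1/(d+\nu)$-concave.

### C. Smoothness and strict convexity

In general $U$ can have corners, even when $f$ is smooth [6]. This cannot happen inside $\Omega$ when the fronts are convex.

**Theorem 3.** *If an admissible density $f$ yields macroscopically convex Pareto fronts, then $V\in C^1(\Omega)$, and*
$$
\nabla V>0,\qquad d^d\,V_{x_1}\cdots V_{x_d}=f\qquad\text{at every point of }\Omega.
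$$

*Proof.* Fix $x\in\Omega$ and put $t=V(x)$, which is positive by (4).

*Step 1: $x$ is minimal in $E_t$.* Suppose not. Take a minimal element $x'\leqq x$ of $E_t$, with $x'_i<x_i$ for some $i$, and let $y_\tau\to x'$ be as in Proposition 1(c). Since $f$ is bounded, $G(x'-y_\tau)\ge c\tau$ for some $c>0$ and all small $\tau$.

The $i$th coordinate of $x'-y_\tau$ tends to zero, while that of $x-y_\tau$ has a positive limit. Therefore $G(x-y_\tau)/\tau\to\infty$. The integral in (4) along the segment from $y_\tau$ to $x$ is bounded away from zero, because $f$ is bounded away from zero near $x$. Hence $V(x)\ge t-\tau+c'G(x-y_\tau)>t$ for small $\tau$, a contradiction.

Since $x$ was arbitrary, $V$ is strictly increasing in each coordinate on $\Omega$.

*Step 2: the supporting hyperplane is unique.* Let $w$ be an inner normal of a supporting hyperplane of the convex set $E_t$ at $x$. For small $s>0$, Step 1 shows that $x+se_i$ is interior to $E_t$. Thus $w>0$. Scale $w$ so that $d\,G(w)g(x)=1$, and set $v_i=1/(dw_i)$. Then $w\cdot v=1$ and $G(v)=g(x)$, and (2) becomes
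$$
w\cdot u\ge G(u)/g(x)\qquad(u\geqq0), \tag{11}
$$
with equality only for multiples of $v$.

Let $y_\tau\to x$ be as in Proposition 1(c), and put $u_\tau=(x-y_\tau)/\tau\geqq0$. For any $a>1$, (4) shows that $y_\tau+a\tau v\in E_t$ for small $\tau$. The supporting inequality then gives $w\cdot u_\tau\le a$. So $u_\tau$ is bounded, and by (5) each limit point $u$ satisfies
$$
w\cdot u\le1\le G(u)/g(x).
$$
By (11), $u=v$. Thus $v=\lim u_\tau$. Since $u_\tau$ was chosen independently of $w$, the scaled normal $w=w(x)$ is unique.

It is also continuous in $x$. If $x^k\to x$, any limit point $\bar w$ of the unit normals at $x^k$ satisfies $\bar w\cdot(y-x)\ge0$ whenever $V(y)>t$. By Step 1, such points $y$ are dense in $E_t\cap\Omega$. So $\bar w$ supports $E_t$ near $x$, and hence globally by convexity. Uniqueness identifies $\bar w$ with the unit normal at $x$, and the scaling is continuous.

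*Step 3: $\nabla V=w$.* Take a path with $J(\gamma)>t$ that ends below $x+se_i$, where $s>0$. Let $y\in E_t$ be the endpoint of its initial arc with $J=t$. The vector $u=x+se_i-y\geqq0$ satisfies $w\cdot u\le sw_i$, so $u=O(s)$. Applying (3) and (11) to the remaining arc and taking the supremum over paths, we obtain
$$
V(x+se_i)\le t+(1+o(1))sw_i.
$$

Conversely, fix $0<a<w_i$ and put $\xi=e_i-av$, so that $w\cdot\xi>0$. The ray $\{x+s\xi:s>0\}$ meets $E_t$. Otherwise, separating the two convex sets would give a supporting normal $w'$ at $x$ with $w'\cdot\xi\le0$, contrary to Step 2. By convexity, $x+s\xi\in E_t$ for all small $s>0$. Then (4) gives
$$
V(x+se_i)=V(x+s\xi+sav)\ge t+(a-o(1))s.
$$

Letting $a\uparrow w_i$, we see that the right partial derivatives of the continuous function $V$ exist and equal the continuous functions $w_i$. Hence $V\in C^1(\Omega)$ and $\nabla V=w$. The equation is the identity $d\,G(w)g=1$. ∎

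We now return to the setting of [1].

**Theorem 4.** *Let $f:[0,1]^d\to(0,\infty)$ be a continuous density.*

*(a) $f$ yields macroscopically convex Pareto fronts if and only if $f=d^d\,W_{x_1}\cdots W_{x_d}$ on $(0,1)^d$ for a quasiconcave function $W\in C([0,1]^d)\cap C^1((0,1)^d)$ that satisfies $\nabla W>0$ and vanishes on the faces $\{x_i=0\}$. In that case $U=c_dW$.*

*(b) If $\kappa(f)=1$, the limiting fronts are strictly convex. That is, $U(\frac{x+y}2)>U(x)$ whenever $x\ne y$ lie in $(0,1)^d$ and $U(x)=U(y)$.*

*Proof.* (a) Necessity follows from Theorem 3 with $W=V$.

Conversely, let $W$ be as stated. Along a regular path, (2) gives $f(\gamma)^{1/d}G(\gamma')\le(W\circ\gamma)'$. Hence $V\le W$. Given $x\in(0,1)^d$, put $t=W(x)$ and use Peano's theorem to solve
$$
\gamma_i'=\frac1{d\,W_{x_i}(\gamma)},\qquad\gamma(t)=x
$$
backward in time. The solution satisfies
$$
W(\gamma(s))=s,\qquad G(\gamma')=g(\gamma). \tag{12}
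$$
For $s\ge s_0>0$ it stays in the compact set $\{y\in[0,1]^d:y\leqq x,\ W(y)\ge s_0\}\subset(0,1)^d$. It therefore extends to $(0,t]$, and $J(\gamma|_{[s_0,t]})=t-s_0$. Thus $V=W$.

(b) By Theorem 1, part (a) applies with $W=V$. Suppose that $V(x)=V(y)=t$ and $V(\frac{x+y}2)\le t$. Let $\gamma$ and $\eta$ be curves as in (12), ending at $x$ and $y$. We show that they coincide.

Both curves start at the origin. To see this, let $a=\gamma(0+)$. By (3), (4) and (12),
$$
(\min f)^{1/d}G(\gamma(s))\le s\le(\max f)^{1/d}G(\gamma(s)-a).
$$
If some $a_i$ were positive, then $G(\gamma(s)-a)/G(\gamma(s))$ would tend to zero as $s\downarrow0$, which is impossible.

Since $V(\gamma(s))=V(\eta(s))$, the points $\gamma(s)$ and $\eta(s)$ are equal or incomparable. So $\zeta=(\gamma+\eta)/2$ satisfies
$$
G(\zeta')\ge\tfrac12\big(G(\gamma')+G(\eta')\big)=\tfrac12\big(g(\gamma)+g(\eta)\big)\ge g(\zeta).
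$$
On the other hand, $\int_0^tG(\zeta')/g(\zeta)\le V(\zeta(t))\le t$. By continuity, equality holds in the display for every $s$. Thus $\gamma'$ and $\eta'$ are proportional, and (12) gives
$$
\gamma'=e^\theta\eta',\qquad\theta=\log g(\gamma)-\log g(\eta). \tag{13}
$$
Let $\Theta(s)=\sup_{(0,s]}|\theta|$, which is finite. Integrating (13) from the origin gives $|\log(\gamma_i(s)/\eta_i(s))|\le\Theta(s)$ for all $i$.

By the remark after Definition 2, $g$ is convex in each variable separately. Being bounded, it is therefore locally Lipschitz in $(0,1)^d$. For $z\in(0,r)^d$ with $r\le1/2$, compare $g(z)$ with $g(z\pm z_ie_i)$. This shows that the one-sided partial derivatives satisfy $|z_ig_{x_i}(z)|\le\operatorname{osc}_{[0,2r]^d}g$. Choose $r$ so that this oscillation is at most $(\min g)/(2d)$. Then
$$
|\log g(z)-\log g(z')|\le\tfrac12\max_i|\log(z_i/z_i')|\qquad(z,z'\in(0,r)^d).
$$
Hence $\Theta(s_0)\le\Theta(s_0)/2$ for small $s_0$, and $\gamma=\eta$ on $(0,s_0]$.

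By (13), both curves solve $\xi'=g(\xi)b(s)$ on $[s_0,t]$, where $b=\gamma'/g(\gamma)$ is continuous. Since $g$ is locally Lipschitz, they agree on $[s_0,t]$ as well. Therefore $x=y$. ∎

Under the hypothesis of (b), each point $x$ of the open cube is the only minimizer of a weighted sum over $\{U\ge U(x)\}$. The weights are $\nabla U(x)$, and they are unique up to scale.

## V. Examples

### A. Sharpness of the exponents

**The threshold $-1/d$.** Given $p<-1/d$, choose $\alpha\in(1,d)$ with $-1/\alpha\ge p$. For $\varepsilon>0$, the density $f\propto(1+\varepsilon-x_1)^{-\alpha}$ on the cube is positive, smooth, separable and $p$-concave. For separable densities, $V^d$ is the distribution function [1]. In the plane of points $(1-r,s,\dots,s)$, the superlevel sets of $U$ are therefore $\{s\ge c\,\varphi_\varepsilon(r)\}$ with $c>0$, where
$$
\varphi_\varepsilon(r)=\big((r+\varepsilon)^{1-\alpha}-(1+\varepsilon)^{1-\alpha}\big)^{-1/(d-1)}.
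$$
As $r\downarrow0$ we have $\varphi_0(r)\sim r^{(\alpha-1)/(d-1)}$, and this exponent lies in $(0,1)$. Hence $2\varphi_\varepsilon(2r)>\varphi_\varepsilon(r)+\varphi_\varepsilon(3r)$ for some small $r$ and all sufficiently small $\varepsilon$. For small $c$ the corresponding points lie in the cube, so $U$ is not quasiconcave.

**The exponent $q$.** For $p>-1/d$, take $f\propto(1+p\sum_ix_i)_+^{1/p}$ on the negative orthant, read as $\exp(\sum_ix_i)$ when $p=0$. Since $G(\gamma')\le\frac1d\sum_i\gamma_i'$, with equality along the diagonal,
$$
V(s\mathbf 1)=\int_{-\infty}^sf(r\mathbf 1)^{1/d}\,dr.
$$
For $s\mathbf 1\in\Omega$ this is proportional to $(1+dps)^{1/q}$, or to $e^s$ when $p=0$. So $U$ is not $q'$-concave for any $q'>q$.

**Tails at the endpoint.** The function $g(x)=C(e+|x|)\log(e+|x|)$ is convex, and $g^{-d}$ is a density for a suitable $C$. The integral of $1/g$ along every ray diverges, so $V\equiv\infty$. By the lower bound in the proof of Proposition 2, $n^{-1/d}h_n\to\infty$ everywhere. Some tail assumption is therefore necessary in Theorem 2 when $p=-1/d$.

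### B. The convexity defect

**Convex fronts without quasiconcavity.** On the cube, let
$$
g(x)\propto d^2+(d-1)|u|^2-(\mathbf 1\cdot u)^2,\qquad u=x-\tfrac12\mathbf 1.
$$
If a vector $\xi$ has coordinates of both signs, then $(\mathbf 1\cdot\xi)^2\le(d-1)|\xi|^2$ by the Cauchy–Schwarz inequality. Hence $\kappa(f)=1$, and the limiting fronts are strictly convex and $C^1$. Along the diagonal, however, $f$ has a strict minimum at the center. Thus a density that fails to be quasiconcave need not have non-convex fronts.

**The role of restrictions.** For $f\propto(1+x_1)^{-1}$ on the cube, $U^d\propto\log(1+x_1)\,x_2\cdots x_d$ is log-concave. Yet $g$ is strictly concave in $x_1$, so $\kappa(f)>1$. The necessity in Theorem 1(c) therefore requires the whole family $f_K$. For a single density on the cube, the exact criterion is Theorem 4(a).

**Sharpness for positive densities.** Let $f$ be positive and continuous on the cube, and let $H$ be a half-space as in the proof of Theorem 1(b). Put $\phi_M=(g+M(c-w\cdot x)_+)^{-d}$ on the cube. Adding a nonnegative convex function to $g$ does not increase $\kappa$. By (2),
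$$
0\le V_{\phi_M}-V_{f1_H}\le\int_0^c\frac{ds}{\min g+Ms}\longrightarrow0\qquad(M\to\infty).
$$
Normalizing $\phi_M$ and using Theorem 1(b), we obtain positive continuous densities on the cube whose defect is at most $\kappa(f)$ and whose ratio $U^\#/U$ comes arbitrarily close to $\kappa(f)$. So the factor in Theorem 1(a) cannot be improved within this class.

## VI. Conclusions

Independence of the criteria is not needed for convex Pareto fronts, which answers the question raised in [1]. The relevant property is convexity of $f^{-1/d}$ between incomparable points. It characterizes the admissible densities whose fronts remain convex under every convex restriction, and its defect equals the worst asymptotic ratio of scalarization depth to Pareto depth over those restrictions. In particular, the two depths agree to leading order for every log-concave distribution with a density, however strongly the criteria are correlated.
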